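# The Length of Selection Intervals Along the Forward Stepwise and Least Angle Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated Gaussian intervals of Tibshirani, Taylor, Lockhart and Tibshirani have exact coverage at every step of forward stepwise regression (FS) and least angle regression (LAR). We ask how their length depends on the step number $k$, and whether the choice of path matters. For every full-rank design and every mean vector, we prove a finite-sample tail bound showing that the length is $O(k\sqrt{\log(ep/k)})$ standard errors, times the square root of the largest variance inflation factor. Orthogonal designs attain this bound. For LAR, linear growth in $k$ is unavoidable on well-conditioned designs with moderate signals. For FS it is not. With independent Gaussian predictors, the FS intervals stop growing at length $\sqrt{n/\log p}$, and we show that this order is exact. Conditioning on the FS path can therefore be cheaper than conditioning on the LAR path by a factor of nearly $\sqrt n$.

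## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a matrix of predictors, and suppose that

$$y=\theta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}$$

with $\sigma$ known. After $k$ steps, FS or LAR has produced an ordered list of variables $A_k=[j_1,\dots,j_k]$ with signs $s_{A_k}$. Tibshirani et al. (2016) showed that the set of responses leading to this output is a polyhedron. From this they obtained a truncated Gaussian (TG) interval $I_k$ for $v_k^T\theta$, where $v_k=(X_{A_k}^+)^Te_k$. The target is the projected coefficient of the variable that has just entered.

Each step adds to what is conditioned on, so one expects the intervals to lengthen along the path. We determine how fast they do so. Throughout, $I_k$ is the equal-tailed interval of level $1-\alpha$, and

$$L_k=\frac{\mathrm{length}(I_k)}{\sigma\|v_k\|_2}$$

is its length in ordinary standard errors.

As a first example, let $X$ be orthogonal and $\theta=0$. Both algorithms then sort the values $|X_j^Ty|$, and conditioning traps the $k$th value between its two neighbors. These are about $\sigma/(k\sqrt{\log(ep/k)})$ apart, which makes $L_k$ of order $k\sqrt{\log(ep/k)}$.

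A design with independent Gaussian entries is nearly orthogonal, and one might expect the same answer there. Table 1 shows that this is right for LAR but wrong for FS. The small accidental correlations among the predictors make the FS intervals much shorter.

| Design | FS | LAR |
|---|---|---|
| Orthogonal | $k\sqrt{\log(ep/k)}$ | $k\sqrt{\log(ep/k)}$ |
| Gaussian, $k\le\sqrt n/\log p$ | $k\sqrt{\log p}$ | $k\sqrt{\log p}$ |
| Gaussian, $k\ge\sqrt n/\log p$ | $\sqrt{n/\log p}$ | $k\sqrt{\log p}$ |

*Table 1: The order of $L_k$ at a typical step when $\theta=0$, up to constant factors. Theorems 1 and 3 give the precise statements, which also cover nonzero means.*

### 1.1 Related work

The TG construction is due to Lee et al. (2016) and Tibshirani et al. (2016). The closest work on its length is that of Kivaranovic and Leeb (2021). They showed that the expected length is infinite when the truncation set is bounded on one side, and they described the extreme quantiles for a given truncation set. Their results do not say how narrow the truncation sets of a sequential procedure typically are. A recent preprint (arXiv:2612.41785) studies the lengths of selective intervals asymptotically, in proportional dimensions. We know of no earlier bound on $L_k$ in terms of $k$ for a general design, and of no separation between FS and LAR.

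Fithian et al. (2015) observed that TG tests lose power when variables nearly tie. Remedies include conditioning on less (Liu et al., 2018) and randomizing the selection (Tian and Taylor, 2018; Kivaranovic and Leeb, 2024). We study the original intervals. Azaïs and De Castro (2022) and Gregory and Nordman (2026) develop distribution theory for the LAR knots.

Our proof of Theorem 1 compares the probability of being near a boundary with the probability of crossing it. This idea underlies the anti-concentration bounds of Nazarov (2003) and, for order statistics, of Kozbur (2021). Su (2018) studies sequential procedures on Gaussian designs, and Koka et al. (2026) exploit the fact that an unselected Gaussian column reveals one new coordinate at each step. The new ingredient in Theorem 3 is a multiscale counting argument, which shows that this coordinate is of constant size even for the variable that wins.

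### 1.2 Notation and outline

We take $\sigma=1$ without loss of generality, and write $\|\cdot\|$ for the Euclidean norm. Let $P_A$ project onto the span of $X_A$, and let $r_\ell=P_{A_\ell}^\perp y$. Let $q_\ell$ be the unit vector along $P^\perp_{A_{\ell-1}}X_{j_\ell}$, oriented so that $t_\ell=q_\ell^Ty\ge0$. Then $v_k$ is parallel to $q_k$, and $r_{\ell-1}=t_\ell q_\ell+r_\ell$.

For LAR (Efron et al., 2004) we write $\lambda_1\ge\lambda_2\ge\cdots$ for the knots, and put $z_\ell=(X_{A_\ell}^+)^Ts_{A_\ell}$, with $z_0=0$. For $\lambda$ between $\lambda_\ell$ and $\lambda_{\ell-1}$, the LAR residual is $r_{\ell-1}+\lambda z_{\ell-1}$.

We ignore ties, which have probability zero in our probabilistic statements. The standard normal density and survival function are $\phi$ and $\bar\Phi$. Positive constants $c,C$ may depend on $\alpha$ and may change from line to line.

Section 2 explains the results informally. Section 3 reduces the problem to one about near ties. Sections 4 and 5 treat fixed and Gaussian designs, and Section 6 lists what remains open. Proofs are in the appendix.

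## 2 Summary of results

The interval $I_k$ is long exactly when a small move of $y$ along $q_k$ would change the path. This requires some variable to have nearly entered, or to have only just entered.

### 2.1 Linear growth

The selection polyhedron has of order $pk$ constraints, so a union bound over them is of little use. We count variables instead. The probability that a given variable comes within $\delta$ of entering is at most about $\delta\sqrt{\log p}$ times the probability that it does enter. Exactly $k$ variables enter, so the expected number of near misses is at most about $\delta k\sqrt{\log p}$. This is Theorem 1.

For LAR, the knots decrease and the $k$th knot is trapped below its predecessor. The available room has to be shared among all the steps, which forces linear growth. This is Theorem 2.

### 2.2 Saturation for forward stepwise

The FS statistics $t_k$ need not decrease. Each refit removes $t_kq_k$ from the residual. On a Gaussian design this changes every remaining score by a random amount of order $\sqrt{\log p/n}$. Once these changes exceed the spacing $1/(k\sqrt{\log p})$ of the original scores, they decide which variable wins and by how much. The winning margin then stops shrinking, and the intervals stop growing. This is Theorem 3.

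## 3 Length, truncation and near ties

Let $\mathcal V^{\mathrm{lo}},\mathcal V^{\mathrm{up}}$ be the TG truncation limits for the contrast $q_k$, and set

$$\Delta_k=\min\{t_k-\mathcal V^{\mathrm{lo}},\ \mathcal V^{\mathrm{up}}-t_k\}.$$

Equivalently, $\Delta_k$ is the largest $\delta$ such that $y+aq_k$ stays in the selection polyhedron for all $|a|<\delta$.

**Lemma 1 (Length and truncation).** *For every $0<\delta\le\Delta_k$,*

$$\frac{c}{\Delta_k}\le L_k\le\frac{2\log(2/\alpha)}{\delta}+\delta .$$

To control $\Delta_k$, we run the algorithm with column $j$ removed. Using the quantities from this *path without $j$*, define the score of variable $j$ at step $\ell$, and the bar that it must clear, by

$$\begin{aligned}
\text{FS:}&\quad S_{j\ell}=X_j^Tr_{\ell-1}\big/\|P^\perp_{A_{\ell-1}}X_j\|,& b_{j\ell}&=t_\ell,\\
\text{LAR:}&\quad S_{j\ell}=X_j^T(r_{\ell-1}+\lambda_\ell z_{\ell-1}),& b_{j\ell}&=\lambda_\ell .
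\end{aligned}$$

For a sign $s\in\{-1,1\}$, define the margin

$$M^s_{jm}=\max_{\ell\le m}\,(sS_{j\ell}-b_{j\ell}),\qquad M^s_{j0}=-\infty .$$

The actual path agrees with the path without $j$ until $j$ enters, and $j$ enters at the first step with $|S_{j\ell}|>b_{j\ell}$. For LAR it is enough to check the knots, because the correlations are linear between them. Hence

$$j\in A_m\iff \max_s M^s_{jm}>0.\tag{2}$$

**Lemma 2 (Truncation and margins).**

*(a) For FS, let $\kappa_i=|X_i^Tq_k|/\|P^\perp_{A_{k-1}}X_i\|\le1$. Then $\Delta_k\ge\delta$ if $M^{s_k}_{j_kk}\ge2\delta$ and $|M^s_{i,k-1}|\ge\delta\kappa_i$ for all $i\notin A_{k-1}$ and both signs $s$.*

*(b) For LAR, let $R=\max_i\|X_i\|$. Then $\Delta_k\ge\delta$ if $|M^s_{im}|\ge2\delta R$ for all $i\notin A_{k-1}$, both signs $s$, and $m\in\{k-1,k\}$.*

**Remark 1.** The LAR event of Tibshirani et al. (2016) also records which pairs $(j,s)$ were eligible to enter at each step. This adds no conditioning. An inactive variable satisfies $sX_j^Tr_{\ell-1}<\lambda_{\ell-1}(1-sX_j^Tz_{\ell-1})$. Its candidate knot therefore lies below $\lambda_{\ell-1}$ exactly when $sX_j^Tz_{\ell-1}<1$, and this is determined by the earlier variables and signs. See also Azaïs and De Castro (2022).

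## 4 Fixed designs

### 4.1 A bound at every step

Suppose that $X$ has full column rank and columns of unit norm. Let

$$\nu^2=\max_j\,[(X^TX)^{-1}]_{jj}$$

be the largest variance inflation factor.

**Theorem 1 (At most linear growth).** *For both FS and LAR, every $\theta\in\mathbb R^n$, every $1\le k<p$ and every $x>0$,*

$$\mathbb P(L_k>x)\le\frac{C\nu k\sqrt{\log(ep/k)}}{x}.\tag{3}$$

*If $X^TX=I$ and $\theta=0$, then*

$$\mathbb P(L_k>x)\ge c\min\Big\{1,\ \frac{k\sqrt{\log(ep/k)}}{x}\Big\}.$$

*The constants depend only on $\alpha$.*

**Remark 2.** The bound (3) is thus sharp in $k$, $p$ and $x$ simultaneously. It requires no linear model, sparsity, or separation between effects. It also gives a power guarantee. The event that the target exceeds $x$ standard errors in absolute value while $I_k$ contains zero has probability at most $\alpha$ plus the right side of (3).

**Remark 3.** Some control of collinearity is needed. Take $p$ unit columns along equally spaced lines in the plane. The first step confines $y$ to a wedge of angle $\pi/p$, and $q_2$ points across that wedge. By Lemma 1, $L_2\ge cp/\|y\|$.

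### 4.2 Lower bounds along a path

The next result is deterministic and allows $p>n$. Let $\rho_k$ be the partial correlation between $X_{j_k}$ and $X_{j_{k-1}}$ given $X_{A_{k-2}}$.

**Theorem 2 (Lower bounds along a path).** *Let $1\le m<K$, and suppose that the algorithm runs for at least $K$ steps.*

*(a) For LAR, if $\varphi$ is the smallest eigenvalue of $X_{A_K}^TX_{A_K}$, then*

$$\sum_{k=m+1}^KL_k^{-2/3}\le C\,(K/\varphi)^{1/3}(\lambda_m-\lambda_K)^{2/3}.$$

*(b) For FS, if $|\rho_k|\le1/2$ for $m<k\le K$, then*

$$\sum_{k=m+1}^KL_k^{-1}\le C\Big(t_m-t_K+2\sum_{k=m+1}^K|\rho_k|\,t_{k-1}\Big).$$

**Remark 4.** By part (a) and Markov's inequality, at least 90% of the steps $2,\dots,K$ have $L_k\ge cK\sqrt\varphi/\lambda_1$. Suppose that the columns have unit norm, the eigenvalues of $X^TX$ are bounded below, and $\|X^T\theta\|_\infty=O(\sqrt{\log p})$. Then $\lambda_1=O_P(\sqrt{\log p})$. On every such design, a typical LAR interval therefore has length of order between $K/\sqrt{\log p}$ and $K\sqrt{\log p}$.

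Part (b) has an additional term involving $\rho_k$. We next show that this term can govern the answer.

## 5 Gaussian designs

Let $X$ have independent $N(0,1/n)$ entries, independent of $\epsilon$, and let $\theta=X\beta$. Probabilities now refer to both $X$ and $\epsilon$. For fixed constants $B>0$ and $0<\xi<1$, we let $p\to\infty$ and assume that

$$\|\beta\|_\infty\le B\sqrt{\log p},\quad\ \|\beta\|\le B\sqrt n,\quad\ 2\le K\le p^{1-\xi},\quad\ (K+\log^2p)\log^3p=o(n).\tag{4}$$

Thus each effect is at most a constant multiple of the usual detection threshold, and the signal-to-noise ratio per observation is bounded. The number of predictors may far exceed $n$. Constants may now also depend on $B$ and $\xi$.

Let $k^*$ be uniform on $\{\lfloor K/2\rfloor+1,\dots,K\}$, independently of the data. We write $L\gtrsim_P a$ to mean $a/L=O_P(1)$.

**Theorem 3 (Separation of FS and LAR).** *Assume (4).*

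*(a) Uniformly over $1\le k\le K$,*

$$L_k^{\mathrm{FS}}=O_P\Big(\min\Big\{k\sqrt{\log p},\ \sqrt{n/\log p}\Big\}\Big),\qquad L_k^{\mathrm{LAR}}=O_P\big(k\sqrt{\log p}\big).$$

*(b) If $\beta=0$, both orders are attained:*

$$L_{k^*}^{\mathrm{FS}}\gtrsim_P\min\Big\{K\sqrt{\log p},\ \sqrt{n/\log p}\Big\},\qquad L_{k^*}^{\mathrm{LAR}}\gtrsim_PK\sqrt{\log p}.$$

*(c) For every $\beta$ satisfying (4),*

$$L_{k^*}^{\mathrm{FS}}\gtrsim_P\frac{\min\{K,\sqrt n\}}{\sqrt{\log p}},\qquad L_{k^*}^{\mathrm{LAR}}\gtrsim_P\frac{K}{\sqrt{\log p}}.$$

In part (a), uniformity means that the bounds hold along every deterministic sequence of steps $k\le K$.

**Remark 5.** For $K\ge\sqrt n$, a typical FS interval has length of exact order $\sqrt{n/\log p}$, whatever the values of $K$ and $\beta$ in (4). The LAR interval is longer by a factor of order at least $K/\sqrt n$. When $p$ is polynomial in $n$ and large enough for (4), this factor can be $n^{1/2-o(1)}$.

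**Remark 6.** For $p\ge n$, Scheffé's interval covers all contrasts at once and has length about $2\sqrt n$. The LAR intervals overtake it once $K\gg\sqrt{n\log p}$. The FS intervals remain shorter than it by a factor of order at least $\sqrt{\log p}$ throughout the range (4), while keeping their conditional guarantee.

## 6 Discussion

FS and LAR have selection polyhedra with similar numbers of constraints. Under (4), both also follow the ranking of the marginal correlations closely. Their intervals nevertheless differ in length by a power of $n$. The cost of conditioning on a path is set by the margins with which its decisions are made, and FS has wider margins because it refits at every step.

Several questions remain open. We do not know whether the linear dependence on $\nu$ in (3) is optimal, or whether restricted eigenvalues can replace $\nu$ for fixed designs with $p>n$. The lower bounds in Theorem 3 hold at a typical step, and we have not proved them at each step. Finally, our arguments do not cover the lasso path after a deletion, since moving $y$ along the contrast can then move earlier knots.

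## Appendix A: Proofs

### A.1 Proof of Lemma 1

Shift coordinates so that the observed value is $0$. Let $Z$ be $N(\mu,1)$ restricted to the truncation interval, and let $G(\mu)=\mathbb P(Z>0)$. The standardized interval is $\{\mu:\alpha/2\le G(\mu)\le1-\alpha/2\}$.

Raising either truncation limit raises $G$, and the normal hazard at $x$ is at least $x$. Hence

$$G(\mu)\le\frac{\bar\Phi(-\mu)}{\bar\Phi(-\mu-\delta)}\le\exp(\delta\mu+\delta^2/2).$$

The lower endpoint is therefore at least $-\log(2/\alpha)/\delta-\delta/2$. The upper endpoint is treated symmetrically, which proves the upper bound.

For the lower bound, assume by symmetry that the lower truncation limit is $-\Delta_k$. The density of $Z$ is log-concave, so its hazard function $h$ is increasing. For $\mu$ in the interval,

$$\alpha/2\le\mathbb P(Z\le0)\le\Delta_kh(0),\qquad\text{so}\qquad\mathbb E(Z\mid Z>0)\le\frac1{h(0)}\le\frac{2\Delta_k}\alpha .$$

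It follows that

$$\frac{d}{d\mu}\log\frac{G}{1-G}=\mathbb E(Z\mid Z>0)-\mathbb E(Z\mid Z<0)\le(1+2/\alpha)\Delta_k .$$

The log odds increase by $2\log(2/\alpha-1)$ across the interval, which gives $L_k\ge c/\Delta_k$. ∎

### A.2 Proof of Lemma 2

Replace $y$ by $y+aq_k$, where $|a|<\delta$. Since $q_k$ is orthogonal to $X_{A_{k-1}}$, this leaves unchanged the statistics of all variables in $A_{k-1}$, and also $t_\ell$ and $\lambda_\ell$ for $\ell<k$.

(a) The score of a variable $i\notin A_{k-1}$ at any step $\ell\le k$ moves by at most $|a|\kappa_i$. So none of these variables enters in the first $k-1$ steps. At step $k$, variable $j_k$ leads by $M^{s_k}_{j_kk}\ge2\delta$, and all scores move by less than $\delta$. It therefore still wins, with the same sign.

(b) Every correlation moves by less than $\delta R$, so the first $k-1$ steps are again unchanged. For the original response, put

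$$f_i(\lambda)=X_i^T(r_{k-1}+\lambda z_{k-1}).$$

Let $\lambda'=b_{j_kk}<\lambda_k$ be the $k$th knot of the path without $j_k$, and let $\lambda^*=(\lambda_k+\lambda')/2$.

For $i\notin A_k$, the concave function $\lambda-|f_i(\lambda)|$ is at least $2\delta R$ at $\lambda_k$ and is nonnegative at $\lambda'$. It is thus at least $\delta R$ at $\lambda^*$. After the move, such a variable remains inactive down to $\lambda^*$.

The affine function $s_kf_{j_k}(\lambda)-\lambda$ is negative above $\lambda_k$ and zero at $\lambda_k$. At $\lambda'$ it equals $M^{s_k}_{j_kk}\ge2\delta R$, so it is at least $\delta R$ at $\lambda^*$. After the move, $j_k$ therefore enters above $\lambda^*$, with sign $s_k$. By Remark 1, the response remains in the same polyhedron. ∎

### A.3 Proof of Theorem 1

We use an elementary bound on the normal distribution.

**Lemma 3.** *If $Z\sim N(0,1)$, $u\in\mathbb R$, $b\ge1$ and $0\le w\le1/b$, then*

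$$\mathbb P(|Z-u|\le w)\le11\,wb\,\big(\bar\Phi(u)+e^{-b^2/2}\big).$$

*Proof.* We bound the density on $[u-w,u+w]$. If $u<0$, it is at most $\phi(0)\le\bar\Phi(u)$. If $0\le u\le b$, it is at most $e\phi(u)\le e(1+u)\bar\Phi(u)\le2eb\bar\Phi(u)$. If $u>b$, it is at most $\phi(b-w)\le e\phi(b)$. ∎

**Upper bound.** Fix $j$, $s$ and $1\le m\le k$, and condition on $X_{-j}^Ty$. This fixes the variables, fitted values and bars of the path without $j$. The variable $sX_j^Ty$ remains normal, with standard deviation at least $1/\nu$. Let $Z$ be its standardized version.

The margin $M^s_{jm}$ is a continuous increasing function of $sX_j^Ty$, with slope at least one. Let $u$ be the value of $Z$ at which it vanishes. Then $|M^s_{jm}|<2\delta$ implies $|Z-u|\le2\delta\nu$. By (2), $Z>u$ implies $j\in A_m$.

Apply Lemma 3 with $b=\sqrt{2\log(ep/k)}$, take expectations, and sum over $j$. Provided $2\delta\nu b\le1$, we get

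$$\sum_j\mathbb P(|M^s_{jm}|<2\delta)\le22\,\delta\nu b\Big(\sum_j\mathbb P(j\in A_m)+\frac ke\Big)\le31\,\delta\nu bk .$$

Summing over both signs and $m\in\{k-1,k\}$, Lemma 2 gives

$$\mathbb P(\Delta_k<\delta)\le124\,\delta\nu bk .$$

This is trivially true when $2\delta\nu b>1$ as well. Now take $\delta=4\log(2/\alpha)/x$. If $\delta\le x/2$, Lemma 1 gives (3). Otherwise $x$ is bounded by a constant, and (3) holds after enlarging $C$.

**Lower bound.** Let $a_1\ge\dots\ge a_p$ be the ordered values of $|X_j^Ty|$. For both algorithms, $\Delta_k\le a_k-a_{k+1}$. Given $a_{k+1}$, the $k$ larger values, taken unordered, are independent normal variables truncated below at $a_{k+1}$. The normal hazard $h=\phi/\bar\Phi$ is increasing, so

$$\mathbb P(a_k-a_{k+1}>\delta\mid a_{k+1})\le\exp\{-k\delta h(a_{k+1})\}.\tag{5}$$

Choose $u\ge0$ with $2\bar\Phi(u)=(k+1)/p$. The number of values above $u$ is binomial with integer mean $k+1$, which is also its median. Thus $\mathbb P(a_{k+1}\ge u)\ge1/2$. Moreover,

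$$h(u)\ge\max\{u,h(0)\}\ge c\sqrt{\log(ep/k)}.$$

Taking $\delta=c/x$ in (5) and applying Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2

By Lemma 1, it suffices to prove both bounds with $\Delta_k$ in place of $1/L_k$.

(a) The LAR residual is continuous at $\lambda_k$, so $t_kq_k=\lambda_k(z_k-z_{k-1})$. Hence $t_k=\omega_k\lambda_k$, where $\omega_k=\|z_k-z_{k-1}\|$ is the weight of Lockhart et al. (2014). The constraint $\lambda_k\le\lambda_{k-1}$ now gives

$$\Delta_k\le\omega_k(\lambda_{k-1}-\lambda_k).$$

The increments $z_k-z_{k-1}$ are orthogonal, so

$$\sum_{k\le K}\omega_k^2=\|z_K\|^2=s_{A_K}^T(X_{A_K}^TX_{A_K})^{-1}s_{A_K}\le K/\varphi .$$

Hölder's inequality with exponents $3$ and $3/2$ gives the result.

(b) Up to sign, the normalized vector $P^\perp_{A_{k-2}}X_{j_k}$ equals $\rho q_{k-1}+\sqrt{1-\rho^2}\,q_k$, where $|\rho|=|\rho_k|$. Since $j_k$ was not chosen at step $k-1$, the polyhedron includes the constraint

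$$\rho t_{k-1}+\sqrt{1-\rho^2}\,t_k\le t_{k-1}.$$

For $|\rho_k|\le1/2$, it follows that

$$\Delta_k\le t_{k-1}\sqrt{\frac{1+|\rho_k|}{1-|\rho_k|}}-t_k\le t_{k-1}-t_k+2|\rho_k|t_{k-1}.$$

Summing over $k$ gives the result. ∎

### A.5 Proof of Theorem 3

Write $\Lambda=\sqrt{\log p}$, and take $p$ sufficiently large. Let $\mathcal F_j$ be the $\sigma$-field generated by $y$ and $X_{-j}$. The path without $j$ is $\mathcal F_j$-measurable, and so is $\beta_jX_j+\epsilon=y-X_{-j}\beta_{-j}$. Gaussian conditioning gives

$$X_j=\mu_j+\tau_jg_j,\qquad\mu_j=\frac{\beta_j(\beta_jX_j+\epsilon)}{n+\beta_j^2},\qquad\tau_j^2=\frac1{n+\beta_j^2},\tag{6}$$

where $g_j\sim N(0,I)$ is independent of $\mathcal F_j$. In expressions indexed by $j$, the symbols $A_\ell,r_\ell,q_\ell,t_\ell,z_\ell$ refer to the path without $j$.

Let $d_0$ be the smallest power of two that is at least $\Lambda^2$. For $k\le K$, define

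$$V_{jk}=\mathrm{span}\big(r_{k-1};\ q_\ell,\ \max\{1,k-d_0\}\le\ell\le k-1\big).$$

This space is $\mathcal F_j$-measurable and has dimension at most $2\Lambda^2+1$.

#### Step 1: a good event

Let $a_1\ge\dots\ge a_p$ again be the ordered values of $|X_j^Ty|$. There is an event $\mathcal G$, of probability at least $1-Cp^{-2}$, on which the following hold.

1. We have $c\sqrt n\le\|y\|\le C\sqrt n$ and $\|\epsilon\|\le C\sqrt n$.
2. For every $|A|\le K+1$, the eigenvalues of $X_A^TX_A$ lie within $C\Lambda\sqrt{K/n}$ of one, and $\|P_A\epsilon\|\le C\Lambda\sqrt K$.
3. For every $j$ and all $k,\ell\le K$, we have $\|P_{V_{jk}}g_j\|\le C\Lambda$. Also $|g_j^Tw|\le C\Lambda\|w\|$ for $w\in\{y,\ y-r_\ell,\ q_\ell,\ z_\ell\}$.
4. We have $a_K\ge c\Lambda$.

The first three items follow from union bounds and standard normal and chi-squared tail bounds. For item 2 we also use the following fact (Davidson and Szarek, 2001). The singular values of an $n\times m$ matrix of independent $N(0,1/n)$ entries, $m\le n$, lie within $(\sqrt m+x)/\sqrt n$ of one, with probability at least $1-2e^{-x^2/2}$.

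For item 4, condition on $y$. Then $X^Ty$ is Gaussian with covariance at least $\|y\|^2I/(n+\|\beta\|^2)$, which is at least $cI$ when $\|y\|\ge c\sqrt n$. We can thus write it as $N(0,cI)$ plus an independent vector. For a small enough constant $c'$, the number of coordinates exceeding $c'\Lambda$ in absolute value then dominates a binomial variable with mean $p^{1-\xi/2}$. A Chernoff bound gives item 4.

On $\mathcal G$ we have $\|\mu_j\|\le C\Lambda/\sqrt n$. So, for the vectors $w$ in item 3,

$$|X_j^Tw|\le C\Lambda\|w\|/\sqrt n,\qquad\|P_{V_{jk}}X_j\|\le C\Lambda/\sqrt n.\tag{7}$$

In particular $a_1\le C\Lambda$. By item 2, it follows that $\|y-r_\ell\|\le C\Lambda\sqrt K$, $\|z_\ell\|\le C\sqrt K$ and $\|r_\ell\|\ge c\sqrt n$. The FS denominators are $1+O(\Lambda\sqrt{K/n})$. Therefore, for all $j$ and $\ell\le K$,

$$|S_{j\ell}-X_j^Ty|\le e_n:=C\Lambda^2\sqrt{K/n}=o(1/\Lambda).\tag{8}$$

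For LAR, (8) remains true if $\lambda_\ell$ in the score is replaced by any $\lambda\in[0,a_1]$.

At each step of the actual path, every inactive variable thus competes with a statistic within $e_n$ of $|X_j^Ty|$. Consequently, on the actual paths,

$$|t_\ell-a_\ell|\le3e_n\ \text{ for FS},\qquad|\lambda_\ell-a_\ell|\le3e_n\ \text{ for LAR}.\tag{9}$$

To see this for FS, note that one of the $\ell$ largest marginal correlations is still available at step $\ell$, so $t_\ell\ge a_\ell-e_n$. Conversely, each of $j_1,\dots,j_\ell$ scored at least as high as $j_\ell$ when it entered. Each therefore has marginal correlation at least $t_\ell-3e_n$ in absolute value. The argument for LAR is the same.

#### Step 2: counting near ties

Fix $k\le K$ and write $V=V_{jk}$. For FS, define $\tilde S_{j\ell}$, $\ell\le k$, by replacing the denominator of $S_{j\ell}$ with $\|P_V^\perp P^\perp_{A_{\ell-1}}X_j\|$. The two projections commute, so the new denominator does not depend on $P_Vg_j$. For LAR, put $\tilde S_{j\ell}=S_{j\ell}$. Define $\tilde M^s_{jm}$ from $\tilde S$ as before. By (7) and (8), on $\mathcal G$,

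$$|\tilde S_{j\ell}-S_{j\ell}|\le\eta:=C\Lambda^3/n.$$

Assumption (4) gives $\eta K\Lambda\to0$ and $\eta\sqrt n/\Lambda\to0$.

Let $Z=s\,g_j^Tr_{k-1}/\|r_{k-1}\|$. Condition on $\mathcal F_j$ and on the component of $g_j$ orthogonal to $r_{k-1}$. For every $\ell\le k$, the numerator of $s\tilde S_{j\ell}$ is affine in $Z$ with slope $\tau_j\|r_{k-1}\|$. Hence $\tilde M^s_{jm}$ increases in $Z$ with slope at least $c$, provided that $\|r_{k-1}\|\ge c\sqrt n$ and $\|P_V^\perp X_j\|\le2$. These two conditions do not involve $Z$, and they hold on $\mathcal G$.

Let $u$ be the value of $Z$ at which $\tilde M^s_{jm}=\eta$. Then $|\tilde M^s_{jm}|\le x$ implies $|Z-u|\le C(x+\eta)$. On $\mathcal G$, $Z>u$ implies $j\in A_m$. Lemma 3 with $b=2\Lambda$ now gives, for $m\le k$ and $0\le x\le c/\Lambda$,

$$\sum_{j,s}\mathbb P(|\tilde M^s_{jm}|\le x)\le C(x+\eta)k\Lambda+Cp\,\mathbb P(\mathcal G^c)\le Cxk\Lambda+o(1).\tag{10}$$

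Here and below, $o(1)$ is uniform in $k$. By Lemma 2, for both algorithms and $\delta\le c/\Lambda$,

$$\mathbb P(\Delta_k<\delta)\le C\delta k\Lambda+o(1).$$

Lemma 1 then gives $L_k=O_P(k\Lambda)$.

This proves part (a) for LAR. It also proves part (a) for FS when $k\le d_0$, since then $k\Lambda\le\sqrt n/\Lambda$. In Steps 3 and 4 we consider FS with $k>d_0$.

#### Step 3: the last increment of the winning score

We show that $g_j^Tq_{k-1}$ is of constant size for the variable $j$ that enters at step $k$. A union bound would give only $O(\Lambda)$.

Let $H_j\in\mathcal F_j$ be the event that $c\Lambda\le t_\ell\le C\Lambda$ for all $\ell<k$ and that $\|r_{k-1}\|\ge c\sqrt n$. By (9), we may choose the constants so that $H_j$ holds on $\mathcal G$ whenever $j\notin A_{k-1}$. For $1\le d\le d_0$, define

$$D^s_{jd}=H_j\cap\big\{\tilde M^s_{j,k-d}\le\eta,\ \ s\tilde S_{jk}-b_{jk}\ge-\eta\big\}.$$

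These events increase with $d$. On $\mathcal G$, the event $D^{s}_{j1}$ occurs for $(j,s)=(j_k,s_k)$.

On $\mathcal G\cap D^s_{jd}$ we have $sS_{jk}\ge-2\eta$, so (8) gives $sS_{j\ell}\ge-2\eta-2e_n$ for all $\ell<k$. The bars at these steps are at least $c\Lambda$, and therefore

$$M^{-s}_{j,k-1}\le-1.\tag{11}$$

Suppose in addition that $|\tilde M^s_{j,k-d}|>\eta$ and $|\tilde M^s_{jk}|>\eta$. Then $M^s_{j,k-d}<0<M^s_{jk}$. By (2) and (11), $j$ is one of the $d$ variables in $A_k\setminus A_{k-d}$. The excluded cases are controlled by (10), so

$$\sum_{j,s}\mathbb P(D^s_{jd})\le2d+o(1)\le3d.\tag{12}$$

Now define

$$w_d=\sum_{\ell=k-d}^{k-1}t_\ell q_\ell,\qquad u_d=\frac{w_d}{\|w_d\|^2}.$$

On $H_j$ we have $\|u_d\|\le C/(\Lambda\sqrt d)$. For $2d\le d_0$, we also have $\|u_d-u_{2d}\|^2=\|u_d\|^2-\|u_{2d}\|^2$.

The vector $u_d-u_{2d}$ lies in $V$ and is orthogonal to $r_{k-1}$. It is also orthogonal to $r_{\ell-1}$ for every $\ell\le k-2d$, because $u_d^Tr_{\ell-1}=u_{2d}^Tr_{\ell-1}=1$. Hence the standard normal variable

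$$Z_{jd}=\frac{g_j^T(u_d-u_{2d})}{\|u_d-u_{2d}\|}$$

is independent of $D^s_{j,2d}$. Using $D^s_{j1}\subseteq D^s_{j,2d}$ and (12), we find for any $x>0$ that

$$\sum_{j,s}\mathbb E\big[|Z_{jd}|;D^s_{j1}\big]\le3x+6d\,\mathbb E\big(|N(0,1)|-x\big)_+ .$$

With $x=\sqrt{2\log(2d)}$, the right side is at most $C\sqrt{\log(2d)}$.

For arbitrary standard normal variables $Z_j$, the same calculation applies with the whole sample space in place of $D^s_{j,2d}$, and $2p$ in place of $6d$. It gives

$$\sum_{j,s}\mathbb E\big[|Z_j|;D^s_{j1}\big]\le C\Lambda.\tag{13}$$

Finally, with the sum taken over $d=1,2,4,\dots,d_0/2$,

$$q_{k-1}=t_{k-1}u_1=t_{k-1}\Big(u_{d_0}+\sum_d(u_d-u_{2d})\Big).$$

Applying (13) to the first term and the preceding bound to the others, we obtain

$$\sum_{j,s}\mathbb E\big[|g_j^Tq_{k-1}|;D^s_{j1}\big]\le\frac{C\Lambda}{\sqrt{d_0}}+C\sum_d\sqrt{\frac{\log(2d)}d}\le C.\tag{14}$$

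#### Step 4: the margins of the winner

Given $\mathcal F_j$, and on $H_j$, regard $D=D^s_{j1}$ as a set of values of $g_j$. Put

$$h=s\Big(\frac{t_{k-1}}{\|r_{k-1}\|^2}\,r_{k-1}-2q_{k-1}\Big)\in V.$$

Then $\|h\|^2\le5$, and

$$s\,h^Tr_{\ell-1}=-t_{k-1}\ \text{ for }\ell<k,\qquad s\,h^Tr_{k-1}=t_{k-1}.$$

Translating $g_j$ by $ah$, with $a>0$, leaves the denominators of $\tilde S$ unchanged. It lowers every earlier signed score and raises the signed score at step $k$. Thus $D+ah\subseteq D$. The formula for a shifted Gaussian density, together with $1-e^{-x}\le x$, gives

$$\begin{aligned}
\mathbb P\big(D\setminus(D+ah)\mid\mathcal F_j\big)&=\mathbb E\big[1-e^{-ah^Tg_j-a^2\|h\|^2/2};D\mid\mathcal F_j\big]\\
&\le\mathbb E\big[a|h^Tg_j|+3a^2;D\mid\mathcal F_j\big].
\end{aligned}$$

Take expectations and sum over $j$ and $s$. The $q_{k-1}$ component of $h$ contributes at most $Ca$, by (14). The $r_{k-1}$ component has norm at most $C\Lambda/\sqrt n$, and contributes at most $Ca\Lambda^2/\sqrt n$, by (13). Using (12) for the quadratic term, the total is at most $C(a+a^2)$.

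Except with probability $C(a+a^2)+o(1)$, then, $\mathcal G$ holds and the winning pair $(j_k,s_k)$ has $g_{j_k}\in D+ah$. In that case

$$\min\big\{M^{s_k}_{j_kk},\ -M^{s_k}_{j_k,k-1}\big\}\ge\frac{ca\Lambda}{\sqrt n}-2\eta .$$

Let $\delta\le\Lambda/\sqrt n$, and take $a=C(\delta+\eta)\sqrt n/\Lambda$ so that the right side is at least $2\delta$. Together with (11), this verifies the conditions of Lemma 2(a) for $j_k$.

For $i\notin A_k$, the path without $i$ agrees with the actual path through step $k$. Hence (7) gives $\kappa_i\le C\Lambda/\sqrt n$. By (10), the conditions of Lemma 2(a) fail for some such $i$ with probability at most $C\delta k\Lambda^2/\sqrt n+o(1)$. Since $k\Lambda^3\le n$, we conclude that

$$\mathbb P(\Delta_k<\delta)\le C\delta\sqrt n/\Lambda+o(1).$$

Lemma 1 gives $L_k=O_P(\sqrt n/\Lambda)$, which completes part (a).

#### Step 5: the lower bounds

Consider FS, and let $j=j_k$ with $k\ge2$. On $\mathcal G$,

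$$|\rho_k|\le C|X_j^Tq_{k-1}|\le C\Lambda/\sqrt n.$$

By (6) and item 2 of Step 1, we also have $|\mu_j^Tq_{k-1}|\le C\Lambda^2\sqrt K/n=o(1/\sqrt n)$. For $k>d_0$, (14) therefore gives the better bound $\mathbb E[|\rho_k|;\mathcal G]\le C/\sqrt n$. Since $t_{k-1}\le C\Lambda$ on $\mathcal G$,

$$\mathbb E\Big[\sum_{k=2}^K|\rho_k|t_{k-1};\mathcal G\Big]\le\frac{C\Lambda^4+CK\Lambda}{\sqrt n}\le\frac C\Lambda+\frac{CK\Lambda}{\sqrt n}.$$

Put $m=\lfloor K/2\rfloor$ and $Q=a_m-a_K+1/\Lambda$. By (9), both $t_m-t_K$ for FS and $\lambda_m-\lambda_K$ for LAR are at most $Q$ on $\mathcal G$. Also $\varphi\ge1/2$ there. Apply Theorem 2, and then Markov's inequality to the uniform index $k^*$. This yields

$$\frac1{L^{\mathrm{FS}}_{k^*}}=O_P\Big(\frac QK+\frac\Lambda{\sqrt n}\Big),\qquad\frac1{L^{\mathrm{LAR}}_{k^*}}=O_P\Big(\frac QK\Big).$$

Since $Q\le C\Lambda$ on $\mathcal G$, part (c) follows.

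If $\beta=0$, then given $y$ the variables $X_j^Ty$ are independent $N(0,\|y\|^2/n)$. By (5), after rescaling, the conditional mean of $a_k-a_{k+1}$ given $(y,a_{k+1})$ is at most $C/(k\Lambda)$ whenever $a_{k+1}\ge c\Lambda$ and $\|y\|\le C\sqrt n$. Summing over $m\le k<K$ gives $Q=O_P(1/\Lambda)$, which proves part (b). ∎
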